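# Filtering from Simulated Paths: Minimax Exponents on Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines how much simulation is needed to build a nonlinear filter before the data arrive, when no density can be evaluated. The model is a stationary hidden Markov model on any Polish state space, with no smoothness in the state. We assume that its filter forgets exponentially on average, and that some iterate of its transition kernel has a density in $L^\alpha$, $1<\alpha\le 2$, with respect to the stationary law. For observations in $\mathbb R^d$ with exponential tails and measurement densities of smoothness $s$, the minimax time-uniform error from stationary paths of total length $n$ is $n^{-\gamma+o(1)}$, where $\gamma=\min\{s/(2s+d),(\alpha-1)/2\}$. For finitely many observation values and $\alpha=2$, it is $n^{-1/2}\exp(\Theta(\sqrt{\log n}))$. When $\alpha=2$ and observations are bounded, every exponent below the optimal one is attained in polynomial time.

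## 1 Introduction

Many dynamic models can be simulated although their densities cannot be evaluated. Connault (2018) proposed to compute their nonlinear filter $\mu_t=\mathbb P(X_t\in\cdot\mid Y_{1:t})$ in two stages. A pre-data stage does all the simulation, and a deterministic post-data stage processes the observations. One motivation was to handle infinite-dimensional states, such as a latent demand curve. His theorem shows, under smoothness and stability conditions, that one-step errors do not accumulate. It leaves open how many simulations are needed to make the error small.

There are two reasons to expect a discouraging answer. Learning the transition kernel is a regression on the state, which has no rate without smoothness in the state. Learning the filter directly is a regression on a growing window of observations, and the usual exponents deteriorate with the length of the window.

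This paper shows that both obstacles can be avoided. Suppose that the filter forgets exponentially on average, and that two states some fixed number of periods apart have finite $\chi^2$-information. Suppose also that the observations are bounded in $\mathbb R^d$, with measurement densities of smoothness $s$. Then, for every $\delta>0$, stationary paths of total length $n$ yield a filter with error
$$O\big(n^{-s/(2s+d)+\delta}\big)$$
at all dates. Up to $\delta$, this is the rate for estimating the density of *one* observation. Neither the state space nor the speed of forgetting enters the exponent. The pre-data stage takes polynomial time, and the post-data stage takes $O(n^\delta)$ operations per observation (Theorem 1).

Theorem 2 shows that this exponent is optimal. It also finds the minimax exponent when the $\chi^2$ condition is weakened to an $L^\alpha$ condition. For discrete observations, $\alpha=2$ is exactly the threshold for a nearly parametric rate.

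The mechanism is that a product of $\ell$ Hilbert–Schmidt operators has singular values of order $i^{-\ell/2}$. Once a short stretch of observations is fixed, the past therefore affects the future through very few directions. These directions depend on the model, so they have to be learned.

The results have limits. The constants and the degree of the polynomial running time can be very large, and no claim is made about practical performance. Models in which the state retains infinite information about its distant past are not covered. The lower bounds concern simulated paths, rather than simulators that can be restarted from chosen states.

Filters were learned from state–observation examples by Fukumizu et al. (2013) and Kanagawa et al. (2016), with guarantees that require smoothness with respect to a kernel on the state. Bishop and Bonilla (2023) prove time-uniform approximation by recurrent networks. Al-Jarrah et al. (2023) bound time-uniform errors in terms of one-step training errors. Bach et al. (2026) and Cui et al. (2026) are recent examples of filters trained on simulated paths. Learning guarantees for hidden Markov models are known for finitely many states or finite rank: see Siddiqi et al. (2010), Hsu et al. (2012), De Castro et al. (2016) and Han et al. (2024). Sharan et al. (2018) need only finite mutual information, but their sample size is exponential in the inverse accuracy. To our knowledge, the minimax exponents below have not appeared in the literature.

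The tools are classical: observable operators (Jaeger, 2000), singular values of products (Fan, 1951), sparse grids (Smolyak, 1963) and minimum distance selection (Yatracos, 1985). Matrix product approximations of subpolynomial size also occur, for other reasons, in quantum spin chains (Kuwahara et al., 2021).

## 2 The Filtering Algorithm

This section describes the algorithm informally. Section 4 gives the assumptions and the precise ingredients.

The state $X_t$ is a stationary Markov chain on a Polish space $E_x$, with transition kernel $A$ and marginal law $\pi$. Given the states, the observations $Y_t$ are independent with densities $b(X_t,\cdot)$. They take values in $\{1,\dots,K\}$ (the *discrete case*) or in $\mathbb R^d$ (the *continuous case*).

We fix a measurable $f:E_x\to[0,1]$ and want $\mu_tf=\mathbb E[f(X_t)\mid Y_{1:t}]$. A *procedure with budget $n$* sees independent stationary paths of $(X,Y)$, of prescribed lengths adding up to at most $n$. It may randomize. It returns functions $\hat\mu_tf$ of $y_{1:t}$, and its *risk* is
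$$\sup_{t\ge1}\ \mathbb E\,|\hat\mu_tf-\mu_tf|.$$
The expectation covers both the simulations and the independent data.

For a window length $m$, define
$$p_f(y_{1:m})=\mathbb E\Big[f(X_m)\prod_{t=1}^m b(X_t,y_t)\Big].$$
The filter based on $m$ observations is $p_f/(p_f+p_{1-f})$. It is therefore enough to estimate the pair $(p_f,p_{1-f})$ in $L^1$.

We expand each observation in known functions $\psi_{j,w}$, with coefficient functionals $\psi^*_{j,w}$. Level $j=0$ corresponds to a histogram with $K_0$ cells, and positive levels hold finer detail. This gives
$$p_f=\sum_{\mathbf j}\sum_w F_{\mathbf j}(w)\bigotimes_{t=1}^m\psi_{j_t,w_t},\qquad F_{\mathbf j}(w)=\mathbb E\Big[f(X_m)\prod_{t=1}^m\psi^*_{j_t,w_t}(Y_t)\Big].\tag{1}$$
Here $\mathbf j=(j_1,\dots,j_m)$ is a *pattern*, of size $|\mathbf j|=\sum_tj_t$. A *slice* is the array obtained from $F_{\mathbf j}$ by fixing $w_t$ at all dates with $j_t>0$. In the discrete case only level 0 is present, $K_0=K$, and the only slice is $p_f$ itself.

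A slice can have $K_0^m$ entries, too many to estimate one by one. Lemma 5 shows that it lies very close to a linear space $V(g,\text{slice})$ of small dimension. These spaces are determined by a *table* $g$, whose number of entries does not grow with $n$. The algorithm tries all tables on a grid.

```
tuning parameters: m, J, grid of tables
input: two independent samples of N paths of length m

for each table g
  for h in (f, 1-f)
    for each slice with |j| <= J
      Fhat = sample analogue of the slice for h, from the first sample
      F[slice] = project(Fhat, V(g, slice))
    end
    q[g, h] = sum (1) over |j| <= J, with coefficients F
  end
end
return select(all pairs q[g, :], second sample)
```

Algorithm 1: pre-data stage. It is run for every window length $k\le m$, giving pairs `qhat[k]`.

```
for t = 1, 2, ...
  k = min(t, m)
  (v1, v0) = positive parts of qhat[k] evaluated at y[t-k+1:t]
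  output v1 / (v1 + v0)        # 0/0 = 0
end
```

Algorithm 1: post-data stage.

The routine `select` is defined in Lemma 6, and `project` in the proof of Theorem 1. The simulated states are used only through the values of $f$. No kernel, grid or metric on $E_x$ has to be chosen.

## 3 Variant: Exhaustive Search

Algorithm 1 needs the $\chi^2$ condition and bounded observations. A slower variant covers every $\alpha\in(1,2]$ and unbounded observations. Lemma 4 constructs a finite $\epsilon$-net for the functions $p_f$ of all admissible models at once.

```
tuning parameters: m, ε
input: one sample of N paths of length m

return select(all pairs of functions from the ε-net, sample)
```

Algorithm 2: pre-data stage. It is also run for every $k\le m$, and the post-data stage is unchanged.

## 4 Theory: Accuracy and Optimality

Fix $C_0\ge1$, an integer $\ell_0\ge1$, $1<\alpha\le2$ and $0<\rho<1$. Define the mean forgetting coefficient
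$$\phi(m)=\sup_{0\le f\le1}\ \sup_{t\ge m}\ \mathbb E\big|\mathbb E[f(X_t)\mid Y_{1:t}]-\mathbb E[f(X_t)\mid Y_{t-m+1:t}]\big|.$$
The assumptions are as follows.

**(A1)** $A^{\ell_0}(x,dx')=a(x,x')\pi(dx')$ for $\pi$-almost every $x$, and $\iint a^\alpha\,d\pi\,d\pi\le C_0$.

**(A2)** Either the observations are discrete, with $K\ge2$ values, or they are continuous and satisfy two conditions. First, $\mathbb P(|Y_t|_\infty\ge u)\le C_0e^{-u/C_0}$ for all $u>0$. Second, for a given $s>0$, all $x$ and all $j\ge0$, the density $b(x,\cdot)$ is within $C_02^{-sj}$ in $L^1$ of a function that is a polynomial of degree at most $s$ on each dyadic cube of side $2^{-j}$.

**(A3)** $\phi(m)\le C_0\rho^m$ for all $m\ge1$.

The smoothness condition holds for densities in a Hölder ball of order $s$ on the unit cube. We write
$$\beta=\frac{2(2-\alpha)}{\alpha-1},\qquad\text{so that}\qquad\frac1{2+\beta}=\frac{\alpha-1}2 .$$

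Constants $c,C>0$ depend only on the parameters in (A1–3) and on the small numbers $\delta$ and $\kappa$ introduced below. The constant in $O(\kappa)$ does not depend on $\kappa$. For operators on $L^2(\pi)$, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $s_i$ is the $i$-th singular value. For arrays and functions, $\|\cdot\|_1$ is the $\ell^1$ or $L^1$ norm.

### 4.1 Compressing a hidden Markov model

The lemmas of this section are proved in section 6.1. The first is standard.

**Lemma 1: Products of Hilbert–Schmidt operators**
*Let $L=L_1\cdots L_\ell$ with $\|L_i\|_2^2\le M$. For every integer $k\ge0$ there is an operator $\mathcal E$ such that $L-\mathcal E$ has rank at most $\ell k$ and*
$$\|\mathcal E\|_2\le\sqrt M\,\big(M/(k+1)\big)^{(\ell-1)/2}.$$
*Moreover $s_i(L)\le(\ell M/i)^{\ell/2}$.*

For $\Lambda\ge1$, let $\chi_\Lambda$ be the indicator that $a(X_{(i-1)\ell_0},X_{i\ell_0})\le\Lambda$ for all $1\le i\le m/\ell_0$. By (A1),
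$$\mathbb P(\chi_\Lambda=0)\le mC_0\Lambda^{1-\alpha}.\tag{2}$$

**Lemma 2: Entropy of arrays**
*Let $K_0\ge2$, $0<\epsilon<1$ and $M=C_0\Lambda^{2-\alpha}$. Consider all arrays*
$$F(w)=\mathbb E\Big[\chi_\Lambda\prod_{t=1}^me_t(X_t,w_t)\Big],\qquad w\in\{1,\dots,K_0\}^m,$$
*where $X$ satisfies (A1) and the $e_t$ are measurable with $\sum_w|e_t(x,w)|\le1$. They have an $\epsilon$-net in $\ell^1$ of log-cardinality at most*
$$(mK_0)^C\,M^2\exp\Big(C\sqrt{\log K_0\,\log(M/\epsilon)}\Big),$$
*where $C$ depends only on $\ell_0$.*

Continuous observations require more care, because a constant factor lost at each date would change the exponent.

**Lemma 3: Multiscale expansion**
*Assume the continuous case of (A2). Let $0<\kappa<\min(1,s/4)$, $0<\tau\le1$, and $\mathcal B=[-R,R)^d$ with $R$ a positive integer. There are an integer $j_0$ and explicit bounded functions $\psi_{j,w},\psi^*_{j,w}$ on $\mathcal B$, for $j\in\{0\}\cup\{j_0,j_0+1,\dots\}$ and $1\le w\le K_j$, which do not depend on the model and satisfy*
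$$b(x,\cdot)1_{\mathcal B}=\sum_{j,w}c_j(x,w)\psi_{j,w},\qquad c_j(x,w)=\int b(x,y)\psi^*_{j,w}(y)\,dy.$$
*They have the following properties.*

*(i) The $\psi^*_{0,w}$ are indicators of disjoint cubes, $K_0\le(2R/\tau)^C$, and $\|\psi_{0,w}\|_1\le1+\tau$.*

*(ii) For $j\ge j_0$, we have $\|\psi_{j,w}\|_1=1$, and both $K_j$ and $\|\psi_{j,w}\|_\infty$ are at most $2^{(d+\kappa)j}$. At most $2^{\kappa j}$ of the $\psi_{j,w}$ are nonzero at any point. Furthermore,*
$$\sum_w|\psi^*_{j,w}|\le2^{\kappa j},\qquad\sum_w|c_j(x,w)|\le2^{-(s-\kappa)j}.$$

*(iii) $\sum_{j\ge j_0}2^{-\kappa j}\le\tau$.*

Lemma 3 gives (1) on $\mathcal B^m$, with $F_{\mathbf j}(w)=\mathbb E[f(X_m)\prod_tc_{j_t}(X_t,w_t)]$. Put $\Gamma=e^{\tau m}$. Each tensor product in (1) has norm at most $\Gamma$. Also $\|F_{\mathbf j}\|_1\le2^{-(s-\kappa)|\mathbf j|}$ and $\sum_{\mathbf j}2^{-\kappa|\mathbf j|}\le\Gamma$. Consequently:
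$$\begin{aligned}&\text{the patterns with }|\mathbf j|>J\text{ contribute at most }\Gamma^22^{-(s-2\kappa)J}\text{ in }L^1;\\&\text{at most }\Gamma2^{\kappa J}\text{ patterns have }|\mathbf j|\le J;\\&\text{a pattern has at most }2^{(d+\kappa)|\mathbf j|}\text{ slices.}\end{aligned}\tag{3}$$

**Lemma 4: Entropy of hidden Markov models**
*Let $0<\epsilon<1/2$ and $\delta>0$. The functions $p_f$, over all $f$ and all models satisfying (A1–2), have an $\epsilon$-net in $L^1$. Its log-cardinality is at most*
$$Cm^C\epsilon^{-\beta}\exp\big(C\sqrt{\log(1/\epsilon)}\big)$$
*in the discrete case, and at most $Cm^C\epsilon^{-\max(\beta,\,d/s)-\delta}$ in the continuous case.*

The next lemma is what makes polynomial time possible.

**Lemma 5: Linearization by a finite table**
*Assume (A1–2) with $\alpha=2$. In the continuous case, use Lemma 3 with $R=\lceil C_0\rceil$ and $\tau=\kappa$. Let $n\ge2$, $m\le\lceil\log n/\log(1/\rho)\rceil$ and $J\le\lceil\log_2n\rceil$. There is an explicit set of at most $n^C$ tables with the following properties.*

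*(i) Each table $g$ and each slice with $|\mathbf j|\le J$ determine a space $V(g,\mathrm{slice})$, spanned by at most $Cn^\kappa$ explicit rational arrays. Each of these arrays is a product of $O(m)$ factors, and each factor involves at most $C$ consecutive dates.*

*(ii) For every model there is one table $g$ such that, for every $f$, every slice with $|\mathbf j|\le J$ is within $n^{-3}$ of $V(g,\mathrm{slice})$ in $\ell^1$.*

Finally we turn approximation into estimation. Write $p=(p_f,p_{1-f})$. For pairs of functions, let $\|q\|_1=\|q_1\|_1+\|q_0\|_1$ and $\langle z,q\rangle=\int(z_1q_1+z_0q_0)$.

**Lemma 6: Selection and ratios**
*Let $\mathcal Q$ be a finite set of integrable pairs, and let $\mathcal Z=\{\operatorname{sign}(q-q'):q,q'\in\mathcal Q\}$. Let $\hat p(z)$ be the average of*
$$f(X_m)z_1(Y_{1:m})+(1-f(X_m))z_0(Y_{1:m})$$
*over $N$ independent paths. Let `select` return a minimizer $\hat q\in\mathcal Q$ of $\max_{z\in\mathcal Z}|\langle z,q\rangle-\hat p(z)|$. Then*
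$$\mathbb E\|\hat q-p\|_1\le3\min_{q\in\mathcal Q}\|q-p\|_1+2\sqrt{2\log(2|\mathcal Q|^2)/N}.$$
*If the integrals $\langle z,q\rangle$ are computed with maximal error $\eta$, the bound increases by at most $4\mathbb E\eta$. For any fixed pair $q$,*
$$\mathbb E\Big|\frac{q_1^+}{q_1^++q_0^+}(Y_{1:m})-\mathbb E[f(X_m)\mid Y_{1:m}]\Big|\le\|q-p\|_1.\tag{4}$$

### 4.2 Accuracy of the filter

**Theorem 1: Time-uniform accuracy in polynomial time**
*Assume (A1–3) with $\alpha=2$. In the continuous case, assume also that $|Y_t|_\infty<C_0$. Let $\gamma=1/2$ in the discrete case and $\gamma=s/(2s+d)$ in the continuous case. For every $\delta>0$, Algorithm 1 can be tuned to have budget $n$ and*
$$\sup_{t\ge1}\mathbb E|\hat\mu_tf-\mu_tf|\le Cn^{-\gamma+\delta}.$$
*The pre-data stage uses at most $n^C$ arithmetic operations. The post-data stage uses at most $Cn^\delta$ per observation.*

*Proof.* We may assume that $n$ is large. Take $m=\lceil\log n/\log(1/\rho)\rceil$ and $N=\lfloor n/(2m)\rfloor$, so that $\phi(m)\le C_0/n$. In the continuous case take $J=\lceil\log_2n/(2s+d)\rceil$ and $\tau=\kappa$, so that $\Gamma\le Cn^{O(\kappa)}$. In the discrete case take $J=0$ and $\Gamma=1$. We treat window length $m$; the same bounds hold for shorter windows.

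*Projection.* Let $V$ be a space from Lemma 5, of dimension $r\le Cn^\kappa$. Awerbuch and Kleinberg (2008) show that $O(r^2\log(2r))$ linear optimizations over a compact spanning set produce $r$ of its elements that represent every other element with coefficients in $[-2,2]$. Apply this to the $\ell^1$ unit ball of $V$, and extend the coordinate functionals by Hahn–Banach. This gives a projection onto $V$,
$$\texttt{project}(F,V)=\sum_{i=1}^r\langle z_i,F\rangle v_i,\qquad\|v_i\|_1\le1,\quad\|z_i\|_\infty\le2.$$
The optimizations and extensions are linear programs in dimension $O(K_0^m)$, which is polynomial in $n$.

*The right table.* Take the table of Lemma 5(ii). Projecting a true slice changes it by at most $(1+2r)n^{-3}$.

Let $\hat F$ be the sample analogue of a slice $F$, and put $\Psi=\prod_{t:j_t>0}\psi^*_{j_t,w_t}(Y_t)$. The level 0 functionals are disjoint indicators. Hence $\langle z_i,\hat F\rangle$ is an unbiased average of $N$ independent copies of a variable bounded by $2|\Psi|$. It follows that
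$$\mathbb E\|\texttt{project}(\hat F-F,V)\|_1\le2r\sqrt{\mathbb E\Psi^2/N}.$$
By Cauchy–Schwarz and Lemma 3(ii), the sum of $\sqrt{\mathbb E\Psi^2}$ over the slices of a retained pattern is at most $2^{(d+3\kappa)J/2}$.

By (3), in the continuous case the candidate built from this table has expected $L^1$ error at most
$$Cn^{O(\kappa)}\big(2^{-sJ}+2^{dJ}n^{-3}+2^{dJ/2}N^{-1/2}\big)\le Cn^{-\gamma+O(\kappa)}.$$
In the discrete case the error is at most $Cn^\kappa(n^{-3}+N^{-1/2})$, which obeys the same final bound.

*Selection.* Condition on the first sample and apply Lemma 6. There are at most $n^C$ candidates, so selection triples the error and adds $C\sqrt{\log n/N}$. In the discrete case the integrals in `select` are sums of polynomial length. In the continuous case, the volume of $\mathcal B^m$ and the sup norms of all candidates are at most $n^C$. Averaging over polynomially many uniform points therefore computes all the integrals with $\mathbb E\eta\le1/n$, without calling the simulator. Now (4) and the bound on $\phi(m)$ give risk at most $Cn^{-\gamma+O(\kappa)}$.

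*Running time.* There are polynomially many tables, slices and array entries, so the pre-data stage is polynomial. Store each selected slice as a combination of its spanning arrays. At a given $y_{1:m}$, at most $\Gamma2^{2\kappa J}$ slices contribute to (1), by Lemma 3(ii) and (3). For one spanning array, Lemma 5(i) reduces the sum over level 0 indices to a product of $O(m)$ matrices of bounded size. One evaluation thus costs $Cn^{O(\kappa)}$ operations. Taking $\kappa$ small completes the proof. □

For given $E_x$ and $f$, consider the smallest worst-case risk that a procedure with budget $n$ can achieve over the models satisfying (A1–3). Let $\mathcal R_n$ be the supremum of this minimax risk over $E_x$ and $f$.

**Theorem 2: Minimax exponents**
*Let $C_0$ be large enough given the other parameters, and let $n\to\infty$.*

*(i) In the continuous case, $\mathcal R_n=n^{-\gamma+o(1)}$ with*
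$$\gamma=\min\Big\{\frac s{2s+d},\ \frac{\alpha-1}2\Big\}.$$

*(ii) In the discrete case, $\mathcal R_n=n^{-\gamma+o(1)}$ with*
$$\gamma=\max\Big\{\frac{\alpha-1}2,\ \frac{\log(1/\rho)}{2\log(1/\rho)+\log K}\Big\}.$$

*(iii) In the discrete case with $\alpha=2$, for all large $n$,*
$$n^{-1/2}e^{c\sqrt{\log n}}\le\mathcal R_n\le n^{-1/2}e^{C\sqrt{\log n}}.$$

*The upper bounds hold for every $C_0$.*

*Proof.* Let $D=\beta$ in the discrete case and $D=\max(\beta,d/s)$ in the continuous case. Run Algorithm 2 with $m\le n$, $N=\lfloor n/m\rfloor$ and $\epsilon=n^{-1/(2+D)}$. Under (A1–2) alone, Lemmas 4 and 6 give
$$\sup_t\mathbb E|\hat\mu_tf-\mu_tf|\le\phi(m)+Cm^Cn^{-1/(2+D)+\delta}.\tag{5}$$
In the discrete case, $n^\delta$ can be replaced by $e^{C\sqrt{\log n}}$. Choosing $m=\lceil\log n/\log(1/\rho)\rceil$ proves the upper bounds in (i) and (iii), and attains the first exponent in (ii).

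For the second exponent in (ii), estimate $p$ by its sample analogue, whose expected $\ell^1$ error is at most $\sqrt{2K^m/N}$. Then apply (4) and (A3) with $m=\lceil\log n/(2\log(1/\rho)+\log K)\rceil$.

The lower bounds are proved in section 6.2. □

Connault (2018) measures the error of the whole filter in a kernel embedding norm. The same simulations control that error.

**Corollary 1: Kernel embedding norms**
*Let $H$ be the reproducing kernel Hilbert space of any continuous kernel on $E_x$ bounded by 1. The upper bounds on the risk in Theorems 1 and 2, multiplied by $C\log n$, hold for $\sup_t\mathbb E\|\hat\mu_t-\mu_t\|_H$, for a suitable $H$-valued procedure with budget $n$. No bound on its running time is claimed.*

Three remarks may help in reading these results.

First, forgetting enters only through the additive term $\phi(m)$ in (5). It is needed on average under the true model, and not path by path. Any decay faster than every power of $m$ gives the same exponent $1/(2+D)$ in (5).

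Second, with $f=1$ the hidden states are not used at all. Under (A1–2), the joint density of $Y_{1:m}$ can therefore be estimated in $L^1$ from observed paths alone, with error $Cm^Cn^{-1/(2+D)+\delta}$.

Third, the dimension of the state can still matter through $C_0$. The theorems say that it matters in no other way, once the remaining parameters of (A1–3) are fixed.

## 5 Example: Latent Demand Curves

Let the state be a distribution of bids, so that $E_x=\mathcal P([0,1])$. In each period, $k\ge2$ candidate distributions are drawn independently from a law $\omega$, such as a Dirichlet process. With probability $\eta>0$ the first candidate is adopted. Otherwise one is chosen by an arbitrary measurable rule that may depend on the current state.

Then $\eta\,\omega\le A(x,\cdot)\le k\,\omega$. It follows that $\pi\ge\eta\,\omega$ and $a\le k/\eta$, so (A1) holds with $\alpha=2$. Conditionally on the observations, each transition satisfies a Doeblin condition with constant $\eta/k$. This gives $\phi(m)\le(1-\eta/k)^{m-1}$, by the classical argument (see Del Moral and Guionnet, 2001). The same reasoning applies under Connault's condition (A7′), which implies a two-sided bound of this kind.

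Let the clearing price be any measurable $[0,1]$-valued function of the state and of an independent random supply curve. If prices are recorded to the nearest tick, Theorem 1 gives time-uniform error $O(n^{-1/2+\delta})$. If they are recorded with an additive error whose density is compactly supported and Hölder of order $s$, the error is $O(n^{-s/(2s+1)+\delta})$. The state is infinite-dimensional, and nothing in the model needs to be continuous in it.

Assumption (A1) also allows unbounded transition densities. For a Gaussian state, Mehler's formula gives $\iint a^2\,d\pi\,d\pi=\prod_i(1-r_i^2)^{-1}$, where the $r_i$ are the canonical correlations of $X_0$ and $X_{\ell_0}$. Thus (A1) holds with $\alpha=2$ for every stable Gaussian vector autoregression. In particular, (5) applies with $D=0$ to Connault's market with finitely many persistent buyers, when prices are rounded to a tick.

## 6 Proofs

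### 6.1 Proofs for section 4.1

*Proof of Lemma 1.* Let $\mathcal E_i$ be $L_i$ with its $k$ leading singular components removed. Then $\|\mathcal E_i\|^2\le M/(k+1)$ and $\|\mathcal E_i\|_2^2\le M$. Put $\mathcal E=\mathcal E_1\cdots\mathcal E_\ell$. It satisfies the stated bound, and
$$L-\mathcal E=\sum_{i=1}^{\ell}\mathcal E_1\cdots\mathcal E_{i-1}(L_i-\mathcal E_i)L_{i+1}\cdots L_\ell$$
has rank at most $\ell k$. With $k=\lfloor(i-1)/\ell\rfloor$ we get $s_i(L)\le\|\mathcal E\|\le(\ell M/i)^{\ell/2}$. □

*Proof of Lemma 2.* Call the indices $w_t$ *letters*. To the first $\ell_0$ dates, with given letters, attach the integral operator on $L^2(\pi)$ with kernel
$$a(x,x')\,1\{a(x,x')\le\Lambda\}\ \mathbb E\Big[\prod_{t=1}^{\ell_0}e_t(X_t,w_t)\ \Big|\ X_0=x,\ X_{\ell_0}=x'\Big].\tag{6}$$
Do the same for each later block of $\ell_0$ dates. Each operator has squared Hilbert–Schmidt norm at most $M$. The absolute values of its kernel, summed over the letters of the block, are at most $a$.

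Fix $\ell\ge2$. Divide the dates into $I=\lfloor m/(\ell\ell_0)\rfloor$ *segments* of $\ell$ blocks, followed by a shorter, possibly empty, last segment. Write $u_i$ for the letters in segment $i$. There are at most $Q=K_0^{\ell\ell_0}$ possibilities for each $u_i$. By the Markov property,
$$F(w)=\langle1,L_1(u_1)\cdots L_I(u_I)\,v(u_{I+1})\rangle.\tag{7}$$
Here $L_i(u)$ is a product of $\ell$ operators of type (6), and $\sum_u|v(u)|\le1$ pointwise.

*Reducing the rank.* Lemma 1 gives operators $\mathcal E_i(u)$ with $\|\mathcal E_i(u)\|_2\le\epsilon/(4mQ)$, such that $L_i(u)-\mathcal E_i(u)$ has rank at most an integer $r$ with
$$1\le r\le\ell MK_0^{4\ell_0}(4mM/\epsilon)^{4/\ell}.$$

For an integral operator $L$, let $|L|$ denote the operator whose kernel is the absolute value of the kernel of $L$. This operation preserves the Hilbert–Schmidt norm, so $\sum_u|\mathcal E_i(u)|$ has operator norm at most $\epsilon/(4m)$. The operator $\sum_u|L_i(u)|$ is dominated by $A^{\ell\ell_0}$, so it has norm at most 1.

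Replace each $L_i$ by $L_i-\mathcal E_i$ in (7), expand the product, and sum absolute values over $w$. The array changes in $\ell^1$ by at most
$$(1+\epsilon/(4m))^m-1\le\epsilon/2.$$

*Counting.* Factor $L_i(u)-\mathcal E_i(u)=U_i(u)V_i(u)$ through $\mathbb R^r$, with $\|U_i(u)\|\le1$ and $\|V_i(u)\|\le2$. The modified array is a product of the matrices $V_i(u_i)U_{i+1}(u_{i+1})$ and two boundary vectors. All these factors have norm at most 2. They are described by at most $(m+1)Q^2r^2$ numbers in $[-2,2]$, and the state space no longer appears. The count also holds when $I=0$.

Round these numbers to multiples of $\zeta=\epsilon/(2(m+1)r3^mK_0^m)$. Each factor moves by at most $r\zeta\le1$ in norm, so the array moves by at most $\epsilon/2$ in $\ell^1$. The rounded arrays form a net of log-cardinality at most
$$(m+1)Q^2r^2\log(5/\zeta)\le m^CM^2K_0^{C\ell}(M/\epsilon)^{C/\ell},$$
where we used $\log x\le\ell x^{1/\ell}$. Finally take $\ell=2+\lfloor\sqrt{\log(M/\epsilon)/\log K_0}\rfloor$. □

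*Proof of Lemma 3.* All functions are restricted to $\mathcal B$. Let $\mathcal V_j$ be the space of piecewise polynomials from (A2), and let $\Pi_j$ be the orthogonal projection onto it. By scaling from the unit cube, the $\Pi_j$ are uniformly bounded on $L^1$. Hence $\|b-\Pi_jb\|_1\le C2^{-sj}$, where $b=b(x,\cdot)$.

Let $\bar\Pi$ average over dyadic cubes of side $2^{-j_0}$, and put $j_1=\lceil(1-\kappa/(2s))j_0\rceil$. For $v\in\mathcal V_{j_1}$, the Poincaré inequality and equivalence of norms on polynomials give
$$\|v-\bar\Pi v\|_1\le C2^{j_1-j_0}\|v\|_1.$$
For large $j_0$, the restriction of $\Pi_{j_1}\bar\Pi$ to $\mathcal V_{j_1}$ therefore has an inverse of norm at most 2. Define
$$S=\mathrm{Id}+(\mathrm{Id}-\bar\Pi)\big(\Pi_{j_1}\bar\Pi|_{\mathcal V_{j_1}}\big)^{-1}\Pi_{j_1}.$$
Its norm on $L^1$ is at most $1+C2^{j_1-j_0}$. The operator $S\bar\Pi$ maps into $\mathcal V_{j_0}$ and is the identity on $\mathcal V_{j_1}$. Hence $\|b-S\bar\Pi b\|_1\le C2^{-sj_1}$.

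Set $\Delta_{j_0}=\Pi_{j_0}-S\bar\Pi$, and $\Delta_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. Then
$$b=S\bar\Pi b+\sum_{j\ge j_0}\Delta_jb,\qquad\|\Delta_jb\|_1\le C2^{-(s-\kappa/2)j}.$$
Let $\psi^*_{0,w}$ be the indicators of the cubes of side $2^{-j_0}$, and let $\psi_{0,w}=2^{dj_0}S\psi^*_{0,w}$.

For $j\ge j_0$, let $\psi_{j,w}$ be the basis of $\mathcal V_j$ obtained by rescaling a fixed polynomial basis to each cube and normalizing in $L^1$. Let $\psi^*_{j,w}$ represent the functional that sends $v$ to the $w$-th coordinate of $\Delta_jv$. The resulting map from $L^1$ to $\ell^1$ has norm at most $C$. This gives $\sum_w|\psi^*_{j,w}|\le C$. Similarly, $\sum_w|c_j(x,w)|\le C\|\Delta_jb\|_1$.

Also $K_j\le CR^d2^{dj}$, $\|\psi_{j,w}\|_\infty\le C2^{dj}$, and at most $C$ basis functions overlap. All the claims follow on taking $2^{j_0}$ of the order of a large enough fixed power of $2R/\tau$. □

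*Proof of Lemma 4.* In the discrete case, take $\Lambda^{\alpha-1}=2mC_0/\epsilon$. By (2), inserting $\chi_\Lambda$ changes $p_f$ by at most $\epsilon/2$. Absorb $f$ into $e_m$ and apply Lemma 2 with accuracy $\epsilon/2$ and $M^2\le C(m/\epsilon)^\beta$.

In the continuous case, take $R=\lceil C_0\log(4mC_0/\epsilon)\rceil$. The mass of $p_f$ outside $\mathcal B^m$ is then at most $\epsilon/4$. Take $\tau=1/m$, so that $\Gamma=e$ and $K_0\le(2mR)^C$. Let $J$ be the least integer with $\Gamma^22^{-(s-2\kappa)J}\le\epsilon/4$.

By (3), dropping the patterns with $|\mathbf j|>J$ costs at most $\epsilon/4$. So does changing every remaining $F_{\mathbf j}$ by at most $2^{-(s-\kappa)J}$ in $\ell^1$. We make two such changes.

The first inserts $\chi_\Lambda$ in $F_{\mathbf j}$, with a threshold that depends on the pattern:
$$\Lambda^{\alpha-1}=mC_0\,2^{(s-\kappa)(J-|\mathbf j|)}.$$
This change is small enough by (2), because $\sum_w\prod_t|c_{j_t}(X_t,w_t)|\le2^{-(s-\kappa)|\mathbf j|}$ pointwise. The corresponding $M$ satisfies $M^2\le Cm^\beta2^{s\beta(J-|\mathbf j|)}$.

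Each slice is now an array of the kind in Lemma 2, with a single letter in use at each date with $j_t>0$. The second change replaces every slice by a point of its net, at accuracy $2^{-(s+d)J}$. This is small enough because a pattern has at most $2^{(d+\kappa)J}$ slices.

Add the log-cardinalities over slices and patterns, and use $C\sqrt{uv}\le\kappa v+C^2u/\kappa$ in Lemma 2. The total is at most
$$(mK_0)^C\,2^{O(\kappa)J}\max_{0\le i\le J}2^{di+s\beta(J-i)}=(mK_0)^C\,2^{(\max(d,s\beta)+O(\kappa))J}.$$
Since $2^J\le C\epsilon^{-1/(s-2\kappa)}$, a small enough $\kappa$ gives the claim. □

*Proof of Lemma 5.* Use the representation (7) without truncation, with $e_t=c_{j_t}$ and with $f$ absorbed into $v$. In the discrete case, $c_0=b$. Let the *label* $u$ of a segment record both its levels and its letters. The operator $L(u)$ then depends on the label only, and not on the position of the segment. If $I=0$, take $V$ to be the whole space, whose dimension is bounded.

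*Few index sequences matter.* Write the singular value decomposition as $L(u)=\sum_is_i(u)\,\xi_i(u)\langle\eta_i(u),\cdot\rangle$. By Lemma 1, $s_i(u)\le\min\{1,(\ell C_0/i)^{\ell/2}\}$. Put
$$g_{ii'}(u,u')=s_i(u)\langle\eta_i(u),\xi_{i'}(u')\rangle\in[-1,1].$$
Then $F_{\mathbf j}(w)$ equals
$$\sum_{i_1,\dots,i_I}\langle1,\xi_{i_1}(u_1)\rangle\,\Big(\prod_{k<I}g_{i_ki_{k+1}}(u_k,u_{k+1})\Big)\,s_{i_I}(u_I)\langle\eta_{i_I}(u_I),v(u_{I+1})\rangle.\tag{8}$$

Let $\ell\ge8$, and keep only the terms with $\prod_ki_k\le B$. Since $\sum_ii^{-2}<2$, there are at most $2^IB^2$ of them. The other terms sum in absolute value to at most
$$(\ell C_0)^{m/2}\,2^I\,B^{2-\ell/2}.$$
Choose $B$ to make this equal to $n^{-3}K_0^{-m}/2$. Then dropping these terms changes each slice by at most $n^{-3}/2$.

Now $K_0$ is a constant, $m=O(\log n)$ and $I\le m/\ell$. Hence $\log(2^IB^2)\le C(\log\ell/\ell)\log n$, with $C$ independent of $\ell$. Fix a constant $\ell$ such that $2^IB^2\le n^{\kappa/2}$.

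*Most factors come from a finite table.* Let $h$ be a large integer. The table of the model lists $g_{ii'}(u,u')$ for $i,i'\le2^h$ and for labels whose levels are all at most $h$. It has a bounded number of entries.

Fix a slice and a retained term of (8). Call segment $k\le I$ *irregular* if $i_k>2^h$ or if one of its levels exceeds $h$. The number of irregular segments is at most $(\log_2B+J)/h\le3\log_2n/h$.

Every factor linking two regular segments is a table entry. The product of the other factors is bounded by 1. It depends only on the letters in segments $1$, $I$ and $I+1$, in the irregular segments, and in their neighbors. The number of configurations of the level 0 letters in these segments is at most
$$K_0^{\ell\ell_0(3+9\log_2n/h)},$$
which is at most $Cn^{\kappa/2}$ for a large enough constant $h$.

For any table $g$, form one array for each retained term and each such configuration. The array is the product of the relevant table entries, times the indicator of the configuration. Let $V(g,\mathrm{slice})$ be the span of these arrays. This proves (i). For the table of the model, the retained part of (8) belongs to this span.

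*Rounding.* Round the table to multiples of $1/(2mn^4K_0^m)$. The retained part of each slice changes by at most $n^{-3}/2$ in $\ell^1$. There are at most $n^C$ rounded tables, and the table does not involve $f$. This proves (ii). □

*Proof of Lemma 6.* Let $q^*\in\mathcal Q$ be closest to $p$, at distance $\epsilon$, and let $\Delta=\max_z|\hat p(z)-\langle z,p\rangle|$. The computed criterion is at most $\epsilon+\Delta+\eta$ at $q^*$, and hence also at $\hat q$. With $z=\operatorname{sign}(\hat q-q^*)$,
$$\|\hat q-q^*\|_1=\langle z,\hat q-q^*\rangle\le2\epsilon+2\Delta+4\eta.$$
Hoeffding's maximal inequality gives $\mathbb E\Delta\le\sqrt{2\log(2|\mathcal Q|^2)/N}$, which proves the first claim.

Let $r=q_1^+/(q_1^++q_0^+)$. The left side of (4) equals
$$\int|r\,p_{1-f}-(1-r)p_f|=\int\big|r(p_{1-f}-q_0^+)-(1-r)(p_f-q_1^+)\big|\le\|q-p\|_1.\qquad\square$$

### 6.2 Lower bounds in Theorem 2

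Throughout, $E_x=\{-1,1\}\times[0,1]$, $U_t$ is the first coordinate of $X_t$, and $f(X_t)=(1+U_t)/2$.

We use two standard facts (Tsybakov, 2009, chapter 2). For $k\ge8$, there are at least $2^{k/8}$ vectors in $\{-1,1\}^k$ that pairwise differ in at least $k/8$ places. If $M$ laws are each within Kullback–Leibler divergence $\Delta$ of one reference law, any test among them has average error probability at least $1-(\Delta+\log2)/\log M$.

**Lemma 7: A hard family**
*Let $L$ be a large even integer, $0<q\le1/(2L)$, $0<\theta\le1$ and $p_0=q\theta^{L-1}$. There is a family of discrete models with $\ell_0=1$ such that*
$$\iint a^\alpha\,d\pi\,d\pi\le2+Lq^{2-\alpha}(4\theta K^{L/2})^{\alpha-1},\qquad\phi(m)\le Lq\theta^m\,1\{m<L\}.$$
*If $np_0^2\le K^L/50$, every procedure with budget $n$ has risk at least $p_0/100$ on some member of the family.*

*Proof.* Fix a function $\sigma:\{1,\dots,K\}^L\to\{-1,1\}$. We first construct a finite chain $Z_t$.

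The chain has a phase $T_t\in\{0,\dots,L\}$. From phase $0$ or $L$, it moves to phase 1 with probability $q$. From phase $1\le i<L$, it moves to $i+1$ with probability $\theta$. Otherwise it moves to phase 0. In stationarity,
$$\mathbb P(T_t=0)\ge\tfrac12,\qquad\mathbb P(T_t=i)\le q\theta^{i-1}\ \ (i\ge1),\qquad\bar p:=\mathbb P(T_t=L)\in[p_0/2,\,p_0].$$

The state also contains the current letter $Y_t$, a sign $U_t$, and a memory, which evolve as follows.

- Entering phase 0 or 1 erases the memory.
- In phases $0,\dots,L/2$, the letter is a fresh uniform draw. The letters of phases $1,\dots,L/2$ are remembered.
- On entering phase $L/2+1$, the chain draws $L/2$ new letters at once and stores $\sigma$ of the resulting word of length $L$. It forgets the first half of the word, and emits the new letters one by one for as long as the phase advances.
- In phase $L$, $U_t$ is the stored sign. In every other phase it is a fresh fair sign.

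Each phase has at most $4K^{L/2}$ states. The emitted letters are independent and uniform, and they are independent of the phases.

*Assumptions.* We have $\iint a^\alpha\,d\pi\,d\pi=\mathbb E\,a(Z_0,Z_1)^{\alpha-1}$. If $z'$ is in phase 0 or 1, then $a(z,z')\le2$. Otherwise $a(z,z')\le\theta/\pi(z')$. By concavity, each later phase contributes at most
$$\theta^{\alpha-1}\sum_{z'}\pi(z')^{2-\alpha}\le q^{2-\alpha}(4\theta K^{L/2})^{\alpha-1}.$$
Given $T_t=i$, the conditional law of $Z_t$ depends only on the last $\max(i,1)$ letters. Hence $\phi(m)\le\mathbb P(T_t>m)$, which gives the second bound.

*Separation.* For $t\ge L$,
$$\mu_tf=\tfrac12+\tfrac{\bar p}2\,\sigma(Y_{t-L+1:t}).$$
So there are at least $2^{K^L/8}$ choices of $\sigma$ whose filters at date $L$ are pairwise at mean distance at least $\bar p/8$.

*Information.* Suppose first that the procedure sees only the pairs $(Y_t,U_t)$, together with the $L$ letters preceding each path. Write $U_t=\sigma(Y_{t-L+1:t})\zeta_t$. The process $\zeta$ is independent of the letters. It equals 1 in phase $L$ and is a fair sign otherwise.

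Condition on the phases up to $t-L$ and on all $\zeta_i$ with $i<t$. If $T_{t-L}\notin\{0,L\}$, then $T_t\ne L$. Otherwise $\zeta_{t-L+1},\dots,\zeta_{t-1}$ are fair whatever the phases do, and $T_t=L$ has conditional probability $p_0$. Therefore the conditional mean of $\zeta_t$, given any set of its earlier values, lies in $[0,p_0]$.

By the chain rule, the law of the simulations is within divergence $np_0^2$ of the law in which all signs are fair. Any test for $\sigma$ thus errs with average probability at least $1/2$. The average risk is at least $\bar p/32\ge p_0/64$.

*Hiding the state.* Cut $[0,1]$ into equal intervals, and assign $n'$ of them to each value of $Z$, uniformly at random. Let $X_t=(U_t,\xi_t)$, where $\xi_t$ is drawn uniformly from the intervals assigned to $Z_t$. Each assignment gives a hidden Markov model with the same bounds and the same $\mu_tf$.

Average over the assignment. Given the simulated paths of $Z$, the variables $\xi_t$ are within total variation $n^2/n'$ of independent uniform variables. Indeed, the two laws agree conditionally on no interval being used twice. Estimates may be clipped to $[0,1]$, so seeing the full states lowers the average risk by at most $n^2/n'$. Take $n'$ large. □

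By Jensen's inequality, (A1) with $\ell_0=1$ implies (A1) for every $\ell_0$. It remains to choose the parameters.

*Discrete case, $\alpha<2$.* Let $D=\min\{\beta,\log K/\log(1/\rho)\}$. Let $L$ be the least even integer with $K^L\ge50n^{D/(2+D)}$. Take
$$\theta=1,\qquad q=K^{-L/D}(4L)^{-1/(2-\alpha)}.$$
Since $(2-\alpha)/\beta=(\alpha-1)/2$, Lemma 7 gives $\iint a^\alpha\,d\pi\,d\pi\le3$. Also $Lq\le\rho^L$ and $nq^2\le K^L/50$. Thus
$$\mathcal R_n\ge q/100\ge c\,n^{-1/(2+D)}(\log n)^{-C},$$
which is the lower bound in (ii).

*Discrete case, $\alpha=2$.* Take
$$L=2\lfloor c\sqrt{\log n}\rfloor,\qquad\theta=\frac1{4LK^{L/2}},\qquad p_0=\Big(\frac{K^L}{50n}\Big)^{1/2}.$$
For small $c$ and large $n$, we have $q=p_0\theta^{1-L}\le n^{-1/4}$ and $\theta\le\rho$. So (A1) and (A3) hold with $C_0=3$, and $\mathcal R_n\ge p_0/100$. This proves (iii) and completes (ii).

*Continuous case.* For $\alpha<2$, choose $K\ge\max(2,\rho^{-\beta})$, so that $D=\beta$ in the construction above. Replace each letter $w$ by an independent draw from a fixed smooth density on the unit cube, shifted by $w$ along the first axis. This changes neither the filter nor the information in the simulations, and (A2) holds for large $C_0$. Hence $\mathcal R_n\ge n^{-(\alpha-1)/2-o(1)}$.

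For any $\alpha$, now let the states be independent and uniform. On the unit cube put $b(X_t,y)=1+U_tg_\sigma(y)$, where
$$g_\sigma(y)=c\,2^{-sj}\sum_{w\in\{0,\dots,2^j-1\}^d}\sigma_w\,\varphi(2^jy-w).$$
Here $\sigma_w=\pm1$, and $\varphi\ne0$ is smooth, has integral zero and is supported inside the unit cube. These models satisfy (A1–3), and $\mu_tf=(1+g_\sigma(Y_t))/2$.

The divergence from the model with $g=0$ is at most $nc^22^{-2sj}\int\varphi^2$. There are at least $2^{2^{dj}/8}$ choices of $\sigma$ whose filters are separated by a constant multiple of $2^{-sj}$. Taking $2^{(2s+d)j}$ of order $n$ and $c$ small gives a lower bound of order $n^{-s/(2s+d)}$. This completes (i). □

### 6.3 Proof of Corollary 1

Let $r_n\ge n^{-1/2}$ be the upper bound on the scalar risk, which is uniform in $f$. The space $H$ is separable; let $(h_i)$ be an orthonormal basis. Let $\xi=(\xi_i)$ be independent standard normal variables, and put $f_\xi(x)=\sum_i\xi_ih_i(x)$. For each $x$, this is a centered normal variable of variance at most 1.

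Set $u=2\sqrt{\log n}$. Clip $f_\xi$ to $[-u,u]$, rescale it to $[0,1]$, run the scalar procedure, and undo the rescaling. Use the same simulations for all $\xi$, and call the result $\hat m_t(\xi)\in[-u,u]$. The error $e_t(\xi)=\hat m_t(\xi)-\mu_tf_\xi$ satisfies
$$\mathbb E\,\mathbb E_\xi|e_t|\le2ur_n+C/n,\qquad(\mathbb E_\xi e_t^2)^{1/2}\le u+1.$$

Define $\hat\mu_t=\sum_i\mathbb E_\xi[\xi_i\hat m_t(\xi)]\,h_i$, which lies in $H$ by Bessel's inequality. For a unit vector $h\in H$, the variable $G=\sum_i\xi_i\langle h,h_i\rangle$ is standard normal, and
$$\langle h,\hat\mu_t-\mu_t\rangle=\mathbb E_\xi[Ge_t]\le u\,\mathbb E_\xi|e_t|+(u+1)\big(\mathbb E[G^2;|G|>u]\big)^{1/2}.$$
The right side does not depend on $h$, and its last term is at most $Cu^2/n$. Taking the supremum over $h$ and then expectations gives $\mathbb E\|\hat\mu_t-\mu_t\|_H\le Cr_n\log n$ for every $t$. □
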